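# On the Expected Supremum of the Fractional Ornstein–Uhlenbeck Process: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlations in the noise injected into gradient descent change how far the iterates travel. Lucchi, Proske, Orvieto, Bach and Kersting [10] quantified this effect by showing that the expected supremum of a fractional Ornstein–Uhlenbeck process with Hurst parameter $H$ is of order $1/\sqrt H$. Their argument estimates the increments of the process and applies the inequalities of Dudley and Sudakov. We give a short, self-contained proof that needs none of these ingredients. The upper bound follows from one linear recursion, and the lower bound from one second-moment computation. We recover all four theorems of [10] with explicit absolute constants. The same proof gives a lower bound for every drift matrix and, for drifts of bounded norm, the exact order $\sqrt{d+1/H}$ in dimension $d$.

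## 1 Introduction

Random perturbations help gradient descent leave saddle points and poor local minima. They are usually independent from step to step [9], but they can also be anticorrelated [11]. Lucchi et al. [10] connect these two choices by using fractional Brownian motion (fBM) as the noise, so that the Hurst parameter $H$ sets the correlation. On a quadratic objective, the continuous-time model is the fractional Ornstein–Uhlenbeck (fOU) process.

The main result of [10] is that the expected supremum of this process on $[0,1]$ grows like $1/\sqrt H$ as $H$ decreases. It consists of an upper and a lower bound, stated in dimension one (Theorems 1 and 2 there) and in dimension $d$ (Theorems 4 and 5). Each proof expands the variance of an increment of the process, deduces a bound on covering numbers, and applies a general theorem on Gaussian suprema.

**Contribution.** We ask *whether the rate $1/\sqrt H$ can be read directly from the covariance of the noise*, and show that it can.

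- For the upper bound, we cut $[0,1]$ into about $4^{1/H}$ blocks. By self-similarity, the $L^p$ norms $u_m$ of the maximum of the noise over successive grids satisfy $u_{m+1}\le 2\sqrt{d+2/H}+u_m/2$.
- For the lower bound, we correlate the process at time $t$ with the *next* increment of the noise. The drift changes this covariance by a single integral, which removes at most half of it. For small $H$ the increments are negatively correlated with each other, and the Cauchy–Schwarz inequality completes the proof.

No covering number, Gaussian comparison theorem or earlier maximal inequality is used, and the covariance function of the fOU process is never computed. The complete proofs are in Appendix A.

## 2 Related work

**Suprema of fractional Brownian motion.** Without drift, the rate $1/\sqrt H$ was established by Borovkov, Mishura, Novikov and Zhitlukhin [3], using Sudakov's inequality and generic chaining. The constants were improved in [4] and by Bisewski [2], whose lower bound rests on a coupling with Brownian motion and on Bessel bridge calculations. Dębicki, Hashorva and Rolski [7, Appendix D] identify the limiting constant as $H\to0$. Our constants are not meant to compete with the best of these.

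**Fractional Ornstein–Uhlenbeck process.** The pathwise solution formula is standard [6] and is also the starting point of the multi-dimensional proofs in [10]. Cabanillas [5] uses it to bound the supremum of a scalar fOU process from above in terms of the noise.

The shortest route we know from existing results to the rate $1/\sqrt H$ is to make this pathwise comparison in both directions and then quote [3]. That route still depends on Sudakov's inequality and generic chaining. Its lower bound also loses a factor $1+\|A\|$, where $A$ is the drift matrix, and the hypothesis of [10, Theorem 5] does not control this factor. Our proof avoids both general theorems and this loss.

**Moment methods and Gaussian shifts.** Both of our arguments adapt classical ideas. The recursion is a form of Kolmogorov's chaining argument, with the $L^p$ bound on a maximum used by Pisier [13]. Grids of base $n\ge 2^{1/H}$, and the splitting of fBM into self-similar blocks, appear in [3, Theorem 2 and Remark 3], where they control discretization errors.

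Bounding the second moment of an average of likelihood ratios is a standard method in hypothesis testing [1, 8]. Statistical arguments based on Gaussian shifts have also been used to prove Sudakov's inequality [12] and the majorizing measure theorem [14]. What we add is the choice of shifts, which controls the drift and the second moment together.

## 3 Background

**Fractional Brownian motion.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**Definition 1.** Let $H\in(0,1)$. A $d$-dimensional fBM $B=(B^1,\dots,B^d)$ has independent, continuous, centered Gaussian coordinates satisfying
$$
\mathbb E[B^i_sB^i_t]=\tfrac12\big(s^{2H}+t^{2H}-|t-s|^{2H}\big),\qquad s,t\ge0. \tag{1}
$$

Comparing covariances shows that, for $u\ge0$ and $h>0$,
$$
(B_{u+hs}-B_u)_{s\ge0}\quad\text{has the same law as}\quad(h^HB_s)_{s\ge0}. \tag{2}
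$$

**Fractional Ornstein–Uhlenbeck process.** Given $A\in\mathbb R^{d\times d}$ and $\xi\in\mathbb R^d$, the fOU process is the solution of
$$
dX_t=AX_t\,dt+dB_t,\qquad X_0=\xi. \tag{3}
$$
Put $a(t)=e^{tA}A$, with entries $a_{ij}(t)$. The difference $U=X-B$ solves the ordinary differential equation $U'=AU+AB$ with $U_0=\xi$. Variation of constants therefore gives
$$
\tilde X_t:=X_t-\mathbb E X_t=B_t+\int_0^t a(t-s)B_s\,ds. \tag{4}
$$
In particular, $\tilde X$ and $B$ are jointly Gaussian.

## 4 Analysis

### 4.1 Preliminaries

The proofs use only (1), (2), (4) and three elementary facts recalled in Appendix A.1. After each pair of theorems, we check that it implies the corresponding statements of [10].

Those statements require only that their constants $c$ and $C$ be independent of $H$. We prove them in the stronger sense suggested by their proofs, in which $c$ and $C$ are also independent of the drift, the noise level and the dimension.

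The lower bounds of [10] contain the square root of a logarithm, so they are meaningful when that logarithm is nonnegative. To compare with them we use
$$
e^{-1/2}\sqrt{\log(e^{1/2}x)}\le \frac x2\qquad\text{for }x\ge e^{-1/2}, \tag{5}
$$
which follows from $1+\log x^2\le x^2$.

### 4.2 One-dimensional case

We begin with the scalar bounds. They hold for all $\beta,\sigma\in\mathbb R$ and all $H\in(0,1)$. The signs of the drifts follow [10].

> **Theorem 1 (Upper bound, $d=1$).** If $dX_t=\beta X_t\,dt+\sigma\,dB_t$ and $X_0=0$, then
> $$\mathbb E\sup_{t\in[0,1]}|X_t|\le 4|\sigma|\big(1+|e^\beta-1|\big)\sqrt{1+2/H}.$$

> **Theorem 2 (Lower bound, $d=1$).** If $dX_t=-\beta X_t\,dt+\sigma\,dB_t$ and $X_0=0$, then
> $$\mathbb E\sup_{t\in[0,1]}X_t\ge\frac{|\sigma|}{256\,\max(1,\beta)^H\sqrt H}.$$

**Remark 1 (Recovering Theorems 1 and 2 of [10]).** Let $|\beta|<1$. The upper bound of [10] is
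$$C|\sigma|e^{3\beta/2}\big(1+\sqrt{\pi/H}\big),$$
where we read $\sigma$ as $|\sigma|$, as is necessary when $\sigma<0$. The factor $1+|e^\beta-1|$ equals $e^\beta$ for $\beta\ge0$ and is at most $2$ for $\beta<0$. In both cases it is at most $9e^{3\beta/2}$, so Theorem 1 gives this bound with $C=36$.

The lower bound of [10] is
$$c\,e^{-1/2}\sqrt{H^{-1}\log\big(e^{1/2}\sigma e^{-2|\beta|}\big)}.$$
Theorem 2 and (5) give it with $c=1/256$. Theorem 2 also covers small $\sigma$, including the range $1/4<|\beta|<1$ that [10, Corollary 3] leaves to simulations.

### 4.3 Multi-dimensional case

The scalar bounds are special cases of the next two theorems. In both, $X$ solves (3) and $H\in(0,1)$ is arbitrary.

> **Theorem 3 (Upper bound, any dimension).** With $K=1+\int_0^1\|a(t)\|\,dt$,
> $$\mathbb E\sup_{t\in[0,1]}|\tilde X_t|\le 4K\sqrt{d+2/H}.$$

> **Theorem 4 (Lower bound, any dimension).** Let $L\ge1$, and let $i$ be an index such that $a_{ii}(t)\ge-L$ for $0\le t\le 1/(2L)$. Then
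> $$\mathbb P\Big(\sup_{t\in[0,1]}\tilde X^i_t\ge\frac1{32L^H\sqrt H}\Big)\ge\frac18 .$$
> Consequently,
> $$\mathbb E\sup_{t\in[0,1]}|\tilde X_t|\ \ge\ \mathbb E\sup_{t\in[0,1]}\tilde X^i_t\ \ge\ \frac1{256L^H\sqrt H}.$$

**Remark 2 (Recovering Theorems 4 and 5 of [10]).** Let $a_*=\max_{i,j}\sup_{t\in[0,1]}|a_{ij}(t)|$ and $C_2=a_*^2+a_*+1$. The upper bound of [10] is
$$Cd^2C_2\Big(1+\frac{\sqrt\pi}{2\sqrt H}\Big).$$
We have $K\le1+da_*\le dC_2$ and $\sqrt{d+2/H}\le d\,(1+\sqrt{2/H})$. Theorem 3 therefore gives this bound with $C=7$.

For the lower bound, [10] assumes that $H<1/2$ and that $a_{ii}\ge-1+C_1$ on $[0,1]$, for some index $i$ and some $C_1\in(0,1)$. The bound is
$$c\,e^{-1/2}\sqrt{H^{-1}\log\big(2C_1e^{1/2}\big)}.$$
Under this assumption Theorem 4 applies with $L=1$. Taking $x=2C_1$ in (5) gives the bound with $c=1/256$.

**Example 1 (Choice of $L$).** If $A$ has nonnegative entries, then $a_{ii}\ge0$, so $L=1$ works however large the entries are. For an arbitrary matrix, $L=\max(1,2\|A\|)$ works for every index $i$, because $|a_{ii}(t)|\le\|A\|e^{1/4}\le L$ when $t\le1/(2L)$.

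**Remark 3 (Dependence on the dimension).** Remark 5 of [10] leaves open whether its upper bound is tight in $d$. For every matrix $A$, with $L=\max(1,2\|A\|)$, we have
$$
\frac{\sqrt{d+1/H}}{400\,L^H}\ \le\ \mathbb E\sup_{t\in[0,1]}|\tilde X_t|\ \le\ 6e^{\|A\|}\sqrt{d+1/H}.
$$
The right inequality follows from Theorem 3 and $K\le e^{\|A\|}$. For the left one, put $T=1/(2L)$. Jensen's inequality and (7) below, applied to every coordinate, give
$$\mathbb E|\tilde X_T|\ge\Big(\sum_{i=1}^d(\mathbb E|\tilde X^i_T|)^2\Big)^{1/2}\ge\frac{\sqrt{2d/\pi}}{4L^H}.$$
It remains to take the larger of this bound and that of Theorem 4.

**Remark 4 (Stationarity is not needed).** The multi-dimensional proofs in [10] use the identity $\mathbb E|\tilde X_t-\tilde X_s|^2=\mathbb E|\tilde X_{t-s}|^2$. It fails in general for a process started at a fixed point. For $d=1$, $H=1/2$ and $A=\beta$, the left side exceeds the right by $(e^{\beta(t-s)}-1)^2\,\mathbb E\tilde X_s^2$. Our proofs do not use this identity, so they also confirm that the theorems of [10] are unaffected.

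## 5 Conclusion

The rate $1/\sqrt H$ for the fOU process follows from two properties of the noise. Self-similarity gives the upper bound, and the negative correlation of increments gives the lower bound. In each case the drift is handled by one inequality. A remaining question is the sharp dependence on a large drift matrix, where the two sides of Remark 3 are far apart.

## Appendix A: Analysis

### A.1 Preliminaries

**(F1)** Nonnegative random variables $V_1,\dots,V_n$ satisfy $\|\max_kV_k\|_p\le n^{1/p}\max_k\|V_k\|_p$, because $\max_kV_k^p\le\sum_kV_k^p$.

**(F2)** For a positive even integer $p$, the chi-square moment formula gives
$$\mathbb E|B_1|^p=d(d+2)\cdots(d+p-2)\le(d+p-2)^{p/2}.$$

**(F3)** Let $(G,Y)$ be a centered Gaussian pair with $\mathbb EG^2=1$, and let $W=e^{\lambda G-\lambda^2/2}$ with $\lambda\in\mathbb R$. Then
$$\mathbb E\big[W\,\mathbf 1\{Y\ge\lambda\,\mathbb E[GY]\}\big]\ge\tfrac12 .$$
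Indeed, $\mathbb E[We^{\theta Y}]=\exp\big(\theta\lambda\,\mathbb E[GY]+\theta^2\,\mathbb EY^2/2\big)$ for all $\theta\in\mathbb R$. Under the probability measure $W\,d\mathbb P$, the variable $Y$ is therefore Gaussian with mean $\lambda\,\mathbb E[GY]$.

### A.2 One-dimensional case

**Proof of Theorems 1 and 2.** The solution is linear in $\sigma$, and $-B$ is also an fBM, so we may take $\sigma=1$. Theorem 1 is then Theorem 3 with $A=\beta$, since $\int_0^1|\beta|e^{\beta t}\,dt=|e^\beta-1|$. Theorem 2 is Theorem 4 with $A=-\beta$ and $L=\max(1,\beta)$, since $-\beta e^{-\beta t}\ge-L$ for all $t\ge0$. ∎

### A.3 Multi-dimensional case

#### A.3.1 Upper bound

**Proof of Theorem 3.** By (4), $\sup_{[0,1]}|\tilde X|\le K\sup_{[0,1]}|B|$, so it suffices to bound the noise. Set
$$p=2\lceil1/H\rceil,\qquad n=2^p,\qquad z=\sqrt{d+2/H}.$$
Then $n^{1/p}=2$ and $n^{-H}\le1/4$. Since $p-2\le 2/H$, (2) and (F2) give $\big\||B_t|\big\|_p\le z$ for all $t\in[0,1]$.

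Define
$$D_m=\{j/n^m:0\le j<n^m\},\qquad u_m=\Big\|\max_{t\in D_m}|B_t|\Big\|_p .$$
Every point of $D_{m+1}$ has the form $(k+s)/n$ with $0\le k<n$ and $s\in D_m$. Hence
$$
\max_{t\in D_{m+1}}|B_t|\le\max_{0\le k<n}\Big(|B_{k/n}|+\max_{s\in D_m}\big|B_{(k+s)/n}-B_{k/n}\big|\Big).
$$
By (2), the inner maximum has $L^p$ norm $n^{-H}u_m$. Thus (F1) yields
$$u_{m+1}\le n^{1/p}\big(z+n^{-H}u_m\big)\le2z+\tfrac12u_m .$$
Since $u_0=0$, induction gives $u_m\le4z$ for all $m$. The grids $D_m$ increase to a dense subset of $[0,1]$. Continuity of $B$ and monotone convergence now give $\mathbb E\sup_{[0,1]}|B|\le4z$. ∎

#### A.3.2 Lower bound

**Proof of Theorem 4.** Write $Y=\tilde X^i$ and $b=B^i$, and set
$$T=\frac1{2L},\qquad r=\frac1{32L^H\sqrt H},\qquad F=\Big\{\sup_{t\in[0,1]}Y_t\ge r\Big\}.$$
The supremum is nonnegative because $Y_0=0$. It therefore suffices to prove that $\mathbb P(F)\ge1/8$.

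*Step 1: the drift costs at most a factor of two.* Let $t\le T$. Let $G$ be a multiple of an increment of $b$ such that $g(s)=\mathbb E[Gb_s]$ is nondecreasing on $[0,t]$. Then $0=g(0)\le g(s)\le g(t)$ on this interval. The other coordinates of $B$ are independent of $G$, so (4) gives
$$
\mathbb E[GY_t]=g(t)+\int_0^ta_{ii}(t-s)\,g(s)\,ds\ \ge\ (1-Lt)\,g(t)\ \ge\ \tfrac12\,g(t). \tag{6}
$$

*Step 2: for $H>1/4$, one time point suffices.* Take $G=T^{-H}b_T$, which has variance one. By (1),
$$g(s)=\frac{s^{2H}+T^{2H}-(T-s)^{2H}}{2T^H},$$
which is nondecreasing on $[0,T]$. For every $H\in(0,1)$, Cauchy–Schwarz and (6) thus give
$$
\|Y_T\|_2\ \ge\ \mathbb E[GY_T]\ \ge\ \frac{T^H}2\ \ge\ \frac1{4L^H}. \tag{7}
$$
If $H>1/4$, this exceeds $r$, and so $\mathbb P(F)\ge\mathbb P(\mathcal N(0,1)\ge1)>1/8$. From now on, let $H\le1/4$.

*Step 3: correlate the process with the next increment.* Put $n=\lceil e^{1/H}\rceil$ and $\delta=T/n$. Since $n\le2e^{1/H}$,
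$$\delta^H\ge\frac{1}{e\,(4L)^{H}}\ge\frac1{4L^H}.$$
Define the standard Gaussian variables
$$G_k=\delta^{-H}\big(b_{k\delta}-b_{(k+1)\delta}\big),\qquad k=1,\dots,n.$$
By (1), for $0\le s\le k\delta$,
$$
g_k(s):=\mathbb E[G_kb_s]=\frac{\psi(k\delta-s)-\psi(k\delta)}{2\delta^H},\qquad\text{where }\ \psi(u)=(u+\delta)^{2H}-u^{2H}.
$$
The function $u^{2H}$ is concave, so $\psi$ is nonincreasing and $g_k$ is nondecreasing on $[0,k\delta]$. This has two consequences. First, for $j<k$,
$$
\mathbb E[G_jG_k]=\delta^{-H}\big(g_k(j\delta)-g_k((j+1)\delta)\big)\le0. \tag{8}
$$
Second, (6) applies with $t=k\delta$. Using $2-2^{2H}\ge2-\sqrt2>1/2$, we get
$$
\mathbb E[G_kY_{k\delta}]\ \ge\ \frac{\psi(0)-\psi(\delta)}{4\delta^H}=\frac{2-2^{2H}}4\,\delta^H\ \ge\ \frac1{32L^H}. \tag{9}
$$

*Step 4: second moment.* Let
$$\lambda=\frac1{\sqrt H},\qquad W_k=e^{\lambda G_k-\lambda^2/2},\qquad S=\frac1n\sum_{k=1}^nW_k .$$
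By (9), $\lambda\,\mathbb E[G_kY_{k\delta}]\ge r$. Hence (F3) gives $\mathbb E[W_k\mathbf 1_F]\ge1/2$ for every $k$.

Next, $\mathbb E[W_jW_k]=\exp(\lambda^2\,\mathbb E[G_jG_k])$. For $j\ne k$ this is at most $1$ by (8), and for $j=k$ it equals $e^{1/H}\le n$. Thus $\mathbb ES^2\le2$. By Cauchy–Schwarz,
$$
\tfrac14\ \le\ \big(\mathbb E[S\mathbf 1_F]\big)^2\ \le\ \mathbb E[S^2]\,\mathbb P(F)\ \le\ 2\,\mathbb P(F),
$$
so $\mathbb P(F)\ge1/8$. ∎
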